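# A Sharp Threshold for Asymmetric Shapley Values on Additive Models with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelen, Petreczky, Kersch and Benczúr showed that Asymmetric Shapley Values (ASV) can reward a feature for being revealed late, and proposed generalized additive models (GAMs) as a remedy. One failure, the cancellation of shared noise, survives this restriction, and they suggested that independent noise terms rule it out. We determine how far this holds. First, we show that for general targets it fails with two features. Second, we take a standard Gaussian target and $n$ features with arbitrary independent additive noises, each explaining variance at most $\delta$. With $\ell=\log(1/\delta)$ and $n$ up to nearly $\ell/4$, the most that a GAM can explain is $\delta\ell^{n-1}/(n-1)!$, up to a fixed power of $\ell$. Finally, we prove that this worst case jumps from $0$ to $1$ at $n=c_*\ell$, where $c_*\in[6/\pi^2,8/9]$ is defined by a planar obstacle problem. Just above the threshold, ASV can give almost all of the variance to the last few features of every order.

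## I. Introduction

Shapley-based explanations [1] score a feature by what it adds to the features revealed before it. ASV [2] lets the analyst choose the order, with the intention that shared information is credited to the earlier features. This works when features are redundant. When they are worth more together than apart, the surplus goes to the later ones.

Kelen et al. [3] analyze this effect through variance reduction. For GAMs, they prove that independent features have no surplus, and they bound the surplus in general by a covariance between fitted components. Their Example 4 shows what remains: two features containing the same large noise term are nearly useless separately, but together they recover a Gaussian target. They remark, without proof, that assuming independent noise terms avoids such problems.

This would be a valuable extension of their theorem. Several measurements of one quantity are dependent, but their errors may well be independent. We therefore ask:

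- **RQ1** Does independent noise exclude positive interactions in GAMs?
- **RQ2** Which noise distributions are the worst?
- **RQ3** How much credit can individually useless features receive, and how many are needed to receive all of it?

The answer to RQ1 is no. For the Gaussian target of [3], however, the GAM restriction gives a strong guarantee that holds for all noise distributions. Suppose each feature explains at most $\delta$. An unrestricted model can recover the target from two such features. A GAM needs about $1/\delta$ of them if the noises are Gaussian or identically distributed. Our main result, Theorem VI.2, shows that in general it needs $(c_*+o(1))\log(1/\delta)$, and that this many can suffice.

Section II reviews related work, and Section III fixes notation. Section IV gives elementary examples. Section V reduces arbitrary noise to lattice noise, and Section VI states the sharp bounds. Proofs are in the Appendix.

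## II. Related literature

The closest results are Theorems VI.1 and VI.2 of [3], described above. Neither bounds joint predictive power by individual powers when the features are dependent. Such a bound follows from a lower eigenvalue condition on additive functions, which Guo and Zhang [4] verify for transformed Gaussian features. We assume no condition of this kind.

Conditionally independent features have diminishing returns for mutual information [5]. Chen and Waggoner [6] show that this can fail for squared loss with unrestricted predictors. In explainability, the related phenomenon of suppression is studied in [7], and Martin and Haufe [8] trace it to colliders. In our model, no path between observed variables contains a collider. We know of no earlier sharp bound for additive predictors under arbitrary independent noise.

Several of our tools are borrowed. Sums of periodic functions on short intervals go back at least to Fine and Wilf [9]. We force zeros of entire functions with singular weights, as Berndtsson and Ortega-Cerdà do [10]. The disc weights for zeros of high multiplicity follow Borichev, Hartmann, Kellay and Massaneda [11]. Our obstacle problem is an instance of the weak formulation of Hele-Shaw flow [12].

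## III. Background

### A. Variance reduction and ASV

Let $T$ be a centered target of finite variance. As in [3], $L_T(X)=\sigma^2(E[T\mid X])$ is the predictive power of $X$. The restricted power $L^r_T$ is the squared norm of the projection of $T$ onto the closure of the additive functions:

$$L^r_T(X_1,\dots,X_n)=\sup\Big\{E[Tf]^2:\ f=\sum_i f_i(X_i),\ f_i(X_i)\in L^2,\ E[f^2]\le1\Big\}.$$

The two agree for a single feature. The restricted interaction is $W^r_T(X;Y)=L^r_T(X,Y)-L^r_T(X)-L^r_T(Y)$.

If $S_j$ is the set of features preceding $j$ in an order, the *credit* of $j$ is

$$L^r_T(X_{S_j},X_j)-L^r_T(X_{S_j})=L_T(X_j)+W^r_T(X_j;X_{S_j}).\tag{1}$$

This is the contribution of [3] with its sign reversed. ASV averages it over a chosen distribution of orders. The credits of an initial segment sum to the restricted power of that segment.

### B. Independent noise

We consider features

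$$X_i=T+N_i,\qquad T,N_1,\dots,N_n\text{ independent}.\tag{2}$$

The noises need not have densities or moments. Features $\alpha_iT+N_i$ with $\alpha_i\neq0$ reduce to (2) by rescaling. For $T\sim N(0,1)$, define

$$\Lambda(n,\delta)=\sup\{L^r_T(X_1,\dots,X_n):\ L_T(X_i)\le\delta\text{ for all }i\},$$

where the supremum is over all noise distributions. It is nondecreasing in both arguments. Up to an error of $n\delta$, it is the largest possible sum of the interaction terms in (1). If positive interactions were impossible, we would have $\Lambda(n,\delta)\le n\delta$.

We write $\ell=\log(1/\delta)$, $\gamma$ for the standard Gaussian density, and $\|\cdot\|$ for the norm of $L^2(\gamma)$. The letter $C$ denotes an absolute constant that may change between occurrences.

## IV. Interactions under independent noise

The remark of [3] is correct in two natural cases.

**Proposition IV.1.** *In model (2), suppose that the noises are identically distributed, or that the target and the noises are all Gaussian. Then $L^r_T(X_1,\dots,X_n)\le\sum_iL_T(X_i)$.*

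See Appendix A for the proof. To go beyond these cases, we call $aK$ *lattice noise of period $a$* when $K$ is uniform on $\{1,\dots,M\}$ with $M$ large. A feature with this noise reveals $T$ modulo $a$ and little else.

**Example 1 (Triangular target).** Let $T$ have density $1-|t|$ on $(-1,1)$. Take independent lattice noises of periods $1$ and $a\in(1,2)$. Writing $\{\cdot\}$ for the fractional part,

$$\{X_1\}=T+\mathbf 1_{T<0},\qquad \{X_2/a\}=T/a+\mathbf 1_{T<0}.$$

The difference is $(1-1/a)T$, so a GAM recovers $T$ exactly. Yet $L_T(X_i)\le(a-1)^2+2/M$, as calculated in Appendix A. Thus $W^r_T(X_1;X_2)$ can be arbitrarily close to $\sigma^2(T)$.

This answers RQ1. The transformed features share the term $\mathbf 1_{T<0}$, which acts like the common noise in Example 4 of [3]. Any guarantee for arbitrary noises must therefore assume something about the target. From now on, $T\sim N(0,1)$.

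**Example 2 (Unrestricted models).** Take two lattice noises whose periods are small and have an irrational ratio. Both individual powers can be made arbitrarily small (Appendix D). However, $X_1-X_2=a_1K_1-a_2K_2$ determines $K_1$, and hence $T$. So $L_T(X_1,X_2)=1$.

A Gaussian target alone therefore gives no protection. The upper bounds below depend on the GAM restriction as well.

## V. Reduction to lattice noise

If $N_i$ is lattice noise of period $a_i$ and $P_i$ is $a_i$-periodic, then $P_i(X_i)=P_i(T)$. This leads to a deterministic approximation problem. Define

$$\Lambda_{\rm per}(n,R)=\sup E[TP(T)]^2,$$

where $P=P_1+\dots+P_n$, $\|P\|\le1$, and each $P_i\in L^2(\gamma)$ has a period $a_i\le2\pi/R$.

**Theorem V.1 (Lattice noise is nearly extremal).** *There are absolute constants $C_0,C$ such that, for all sufficiently large $R$ and all $n$,*

$$\Lambda\big(n,10R^2e^{-R^2}\big)\ge\Lambda_{\rm per}(n,R),\tag{3}$$

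$$\Lambda\big(n,R^{-C_0}e^{-R^2}\big)\le n^2R^C\big(\Lambda_{\rm per}(n,R)+e^{-R^2}\big).\tag{4}$$

The proof is in Appendices B–D. The difficulty in (4) is that a GAM of unit variance can have arbitrarily large components that cancel. Under independent noise, only their conditional means given $T$ can cancel. We show that each conditional mean is a periodic function plus a remainder of moderate size, and that the remainder is almost uncorrelated with $T$.

This answers RQ2: up to powers of $\ell$ and $n$, no noise is worse than lattice noise.

## VI. Sharp bounds for ASV on GAMs

We first determine the worst case for a small number of features.

**Theorem VI.1 (Growth of the worst case).** *There is an absolute constant $C$ such that, for all sufficiently small $\delta$ and $1\le n\le\ell/4-C\log\ell$,*

$$\frac1{18}\cdot\frac{\delta\,\ell^{n-1}}{(n-1)!}\ \le\ \Lambda(n,\delta)\ \le\ \ell^C\cdot\frac{\delta\,\ell^{n-1}}{(n-1)!}.$$

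Already for two features, the ratio of joint power to summed individual powers is unbounded. On the other hand, any fixed number of features explains at most $\delta^{1-o(1)}$, in contrast to Example 2.

To locate the point where this protection ends, let $\mathfrak m$ be the counting measure on $\mathbb Z\setminus\{0\}\subset\mathbb C$. A *$c$-barrier* is a locally integrable function $w:\mathbb C\to[0,\infty]$ such that $|z|^2-w$ is subharmonic and

$$\Delta w\le4-4\pi c\,\mathfrak m$$

in the sense of distributions. Put

$$c_*=\sup\{c:\text{ some $c$-barrier has }w(0)=0\}.$$

Informally, inject fluid of area $\pi c$ at every nonzero integer of a Hele-Shaw cell. Then $c_*$ is the value at which the fluid reaches the origin.

**Theorem VI.2 (Sharp threshold).** *We have $6/\pi^2\le c_*\le8/9$. Moreover:*

1. *If $c<c_*$, there is $\eta>0$ such that $\Lambda(n,\delta)\le\delta^\eta$ for all sufficiently small $\delta$ and all $n\le c\ell$.*
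2. *If $c>c_*$ and $n\ge c\ell$, then $\Lambda(n,\delta)\to1$ as $\delta\to0$.*

For attributions, this has the following consequence.

**Corollary VI.3 (Credit goes to the last features).** *There are models (2) with $T\sim N(0,1)$ and smooth positive noise densities such that, as $n\to\infty$:*

1. *every feature has $L_T(X_i)\le e^{-(1/c_*-o(1))n}$;*
2. *for each fixed $\epsilon\in(0,1)$ and every order, the first $\lfloor(1-\epsilon)n\rfloor$ features receive total credit $e^{-\Omega(n)}$, and the remaining ones receive $1-o(1)$.*

*The rate $1/c_*$ cannot be increased while the total credit stays bounded away from zero.*

All three statements are proved in Appendix G. They answer RQ3. In these models the features revealed first, which ASV is meant to favor, receive almost nothing. Checking pairs would give no warning, since every pairwise restricted interaction is exponentially small.

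## VII. Conclusions

Independence of the features in the additivity theorem of [3] cannot be relaxed to independence of the noises, even if one asks only for subadditivity. For a Gaussian target an approximate guarantee survives for all noise distributions, and it ends at $(c_*+o(1))\log(1/\delta)$ features.

These are worst-case statements about population quantities. The extreme examples need additive components of very large variance, which a regularized learner may not find. We have not optimized the power of $\ell$ in Theorem VI.1, and we do not know a closed form for $c_*$.

## VIII. Appendix

Throughout, $R$ is sufficiently large and $\tau=e^{-R^2/2}$. Norms with subscripts refer to Lebesgue measure.

### A. Proposition IV.1 and Example 1

The value $L^r_T$ is the supremum of the concave functional $2E[Tf]-E[f^2]$ over centered additive $f$. For identically distributed noises, averaging over permutations lets us take $f=\sum_i g(X_i)$. For $i\ne j$, the covariance of $g(X_i)$ and $g(X_j)$ is $\sigma^2(E[g(X_1)\mid T])\ge0$. So the functional is at most

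$$n\big(2E[Tg(X_1)]-E[g(X_1)^2]\big)\le nL_T(X_1).$$

In the Gaussian case, normalize $\sigma^2(T)=1$ and put $s_i=1/\sigma^2(N_i)$ and $s=\sum s_i$. Then $L^r_T=s/(1+s)\le\sum s_i/(1+s_i)=\sum L_T(X_i)$. ∎

In Example 1, consider a period $a\in[1,2)$ and let $u\in[0,a)$ be the residue of $T$. Unless $K\in\{1,M\}$, the posterior of $T$ is supported on $u$ and $u-a$, with weights proportional to $(1-u)_+$ and $(1-a+u)_+$. If both are positive, its mean is $(a-1)(a-2u)/(2-a)$, and $|a-2u|\le2-a$. Otherwise $|T|\le a-1$. Hence $L_T(X)\le(a-1)^2+2/M$.

### B. Lemma about short steps in the noise

Let $X=T+N$, let $\mu$ be the law of $N$, and put $p=\gamma*\mu$. Since $E[T\mid X=x]=-p'(x)/p(x)$, we have $L_T(X)=\int p'^2/p$. Thus $L_T(X)\le\delta$ implies

$$\|p'\|_1\le\sqrt\delta,\qquad\|(\sqrt p)'\|_2\le\sqrt\delta/2.\tag{5}$$

**Lemma VIII.1.** *There is an absolute $C_0>0$ with the following property. If $L_T(X)\le R^{-C_0}e^{-R^2}$, there are jointly distributed $N',N''$, each with law at most $R^C\mu$, such that $R^{-3}\le N''-N'\le2\pi/R$.*

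*Proof.* Set

$$J=\lceil R^2\rceil,\quad\eta=\frac{2\pi}{R(J+1)},\quad b=\frac{(J-2)\eta}2,\quad\beta=\Big(\frac{J-1}{J-2}\Big)^2.$$

We use a standard band-limited minorant of an interval. Define

$$v(s)=\frac12\int_{-\pi/2}^{\pi/2}\cos\xi\;e^{i\xi s}\,d\xi,\qquad\kappa(t)=\frac12\Big(\beta-\frac{t^2}{b^2}\Big)v(t/b)^2.$$

The function $v$ is real and $|v|\le1$. Hence $\kappa$ is at most the indicator of $|t|<(J-1)\eta/2$.

Integration by parts gives the same integral formula for $sv(s)$, with $-i\sin\xi$ in place of $\cos\xi$. By Plancherel, $\int v^2=\int s^2v^2=\pi^2/4$. Therefore

$$\int\kappa=b(\beta-1)\pi^2/8\ge\eta.$$

The Fourier transforms of $v^2$ and $s^2v^2$ are convolutions of compactly supported functions of bounded variation. So $\hat\kappa$ is bounded and Lipschitz with absolute constants, and it is supported in $|\xi|\le\pi/b$. Here $(\pi/b)^2\le R^2+7$. It follows that $\kappa=\omega*\gamma$, where $\hat\omega=\hat\kappa e^{\xi^2/2}$ and

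$$\|\omega\|_1\le C(\|\hat\omega\|_2+\|\hat\omega'\|_2)\le R^C/\tau.$$

Put $u=\kappa*\mu=\omega*p$. Then $\int u\ge\eta$. By (5), we can fix $C_0$ so that $\theta:=\|u'\|_1\le1/(4J^2)$.

Let $I_j=[j\eta,(j+1)\eta)$ and $m_j=\mu(I_j)$. Let $y_j$ be the positive part of $u$ at the midpoint of $I_{j+2}\cup\dots\cup I_{j+J}$. With $d$ ranging over $2,\dots,J$,

$$y_j\le\sum_dm_{j+d},\qquad\sum_jy_j\ge1-\theta,\qquad\sum_j|y_{j+1}-y_j|\le\theta.$$

The middle inequality compares $\int u$ with a Riemann sum. The first implies both

$$y_j\le\sum_d\big(|y_j-y_{j+d}|+\min(y_{j+d},m_{j+d})\big)\quad\text{and}\quad\min(y_i,m_i)\le\sum_d\min(m_i,m_{i+d}).$$

Summing over $j$ gives

$$1-\theta\le J^2\theta+J\sum_d\sum_i\min(m_i,m_{i+d}).$$

So some $d$ has $\sum_i\min(m_i,m_{i+d})\ge1/(2J^2)$. Choose $i$ with probability proportional to $\min(m_i,m_{i+d})$. Draw $N'$ and $N''$ from $\mu$ conditioned on $I_i$ and $I_{i+d}$, respectively. Both laws are at most $2J^2\mu$, and $\eta\le N''-N'\le(J+1)\eta$. ∎

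### C. Lemma about periodic parts

For $a\le2\pi/R$, let $e_a(t)=E[T\mid T\equiv t\bmod a]$. Then $e_a=-\Theta'/\Theta$, where by Poisson summation

$$\Theta(t)=a\sum_j\gamma(t+ja)=1+2\sum_{k\ge1}e^{-(2\pi k/a)^2/2}\cos(2\pi kt/a).$$

Consequently

$$|e_a|\le3R\tau,\qquad|e_a'|\le3R^2\tau.\tag{6}$$

**Lemma VIII.2.** *Suppose $L_T(X)\le R^{-C_0}e^{-R^2}$ and $f(X)\in L^2$. Put $F(t)=Ef(t+N)$ and $\varepsilon(t,\nu)=f(t+\nu)-F(t)$, and assume $E[\varepsilon(T,N)^2]\le1$. Then $F=P+H$, where $P\in L^2(\gamma)$ has a period $a\le2\pi/R$, and*

$$\|H\|\le R^C,\qquad|E[TH(T)]|\le R^C\tau.$$

*Proof.* **Step 1: the period.** Write

$$\gamma_a(t)=\gamma(|t|+a/2)=\min_{|s|\le a/2}\gamma(t+s),\qquad D_aF(t)=F(t+a/2)-F(t-a/2).$$

For the random step $a=N''-N'$ of Lemma VIII.1,

$$D_aF(t)=\varepsilon(t-a/2,N'')-\varepsilon(t+a/2,N').$$

Thus $E\int(D_aF)^2\gamma_a\le R^C$. Fix $a\in[R^{-3},2\pi/R]$ with $\int(D_aF)^2\gamma_a\le R^C$.

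Let $P$ be the periodic extension of $F$ from $[-a/2,a/2)$, and put $H=F-P\in L^2(\gamma)$. For $t\ge a/2$,

$$H(t)=H(t-a)+D_aF(t-a/2),\qquad\gamma_a(t-a/2)=\gamma(t).$$

If $t<3a/2$, then $H(t-a)=0$. Otherwise $\gamma(t)\le e^{-a^2}\gamma(t-a)$. Hence

$$\|H\mathbf 1_{t\ge a/2}\|\le e^{-a^2/2}\|H\mathbf 1_{t\ge a/2}\|+R^C.$$

The negative half-line is symmetric. Since $a\ge R^{-3}$, we obtain $\|H\|\le R^C$.

By (6), $|E[e_a(T)H(T)]|\le R^C\tau$. It remains to bound $\int\psi H$, where $\psi(t)=(t-e_a(t))\gamma(t)$.

**Step 2: averaging out the periodic part.** Let $U$ be the uniform density on $[-a/2,a/2]$. Then $P*U$ is a constant. The function $f$ is locally square integrable, because $p$ is positive and continuous. Let $g$ be $f*U$ minus that constant, so that

$$g(t+\nu)=(H*U)(t)+(\varepsilon(\cdot,\nu)*U)(t).$$

Jensen's inequality gives $\int(h*U)^2\gamma_a\le\int h^2\gamma$ for every $h$. Therefore

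$$\iint g(t+\nu)^2\gamma_a(t)\,dt\,\mu(d\nu)\le R^C,\qquad Eg(t+N)=(H*U)(t).\tag{7}$$

By the definition of $e_a$, we have $\sum_{j\in\mathbb Z}\psi(t+ja)=0$. We may thus define

$$\kappa(t)=-a\sum_{j\ge0}\psi'\big(t+(j+\tfrac12)a\big)=a\sum_{j\ge0}\psi'\big(t-(j+\tfrac12)a\big).$$

Telescoping gives $\kappa*U=\psi$. Also $|\psi'|\le C(1+t^2)\gamma$. Using the first series for $t\ge0$ and the second for $t<0$, we get

$$|\kappa(t)|\le C(1+t^2)\gamma_a(t).\tag{8}$$

By (7) and (8), the following integrals converge absolutely, and

$$\int\psi H=\int\kappa\,(H*U)=\iint\kappa(t)g(t+\nu)\,dt\,\mu(d\nu).\tag{9}$$

**Step 3: comparing $\kappa$ with $\gamma'$.** We claim that $\kappa=\omega*\gamma'+r$, with

$$|\omega(t)|\le R^C(1+|t|)^{-4},\qquad|r(t)|\le R^C\tau(1+|t|)^{-3}.\tag{10}$$

Take a smooth even cutoff $\chi$ that equals $1$ for $|\xi|\le R-2/R$ and $0$ for $|\xi|\ge R-1/R$, with $j$-th derivative $O(R^j)$. On its support,

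$$\hat U(\xi)=\frac{\sin(a\xi/2)}{a\xi/2}\ge1-\frac{a|\xi|}{2\pi}\ge R^{-2}.$$

Set $\hat\omega=-\chi/\hat U$. This function and its first four derivatives have $L^1$ norm at most $R^C$, which gives the bound on $\omega$.

For $r=\kappa-\omega*\gamma'$, the function $r*U+e_a\gamma$ has Fourier transform $(\chi-1)\widehat{\gamma'}$. After multiplication by $\xi$, this transform and its first four derivatives have $L^1$ norm at most $R^C\tau$. Together with (6), this gives

$$|D_ar(t)|/a=|(r*U)'(t)|\le R^C\tau(1+|t|)^{-4}.$$

Since $r$ vanishes at $\pm\infty$, summing these differences away from the origin proves (10).

**Step 4: using the weakness of the feature.** Let $\kappa_0$ and $\gamma_0$ be $\kappa$ and $\gamma$ multiplied by the indicator of $|t|\le2R$. By (7), (8) and Cauchy–Schwarz, replacing $\kappa$ with $\kappa_0$ changes (9) by at most $R^C\tau$. By (8), $\kappa_0$ also has a decomposition satisfying (10).

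Put $p_0=\gamma_0*\mu$ and $v=(\kappa_0*\mu)/p_0$, with $v=0$ where $p_0=0$. Then $|v|\le CR^2$. Since $aR\le2\pi$, we have $\gamma_0\le C\gamma_a$, and so $\int g^2p_0\le R^C$ by (7). The truncated integral therefore satisfies

$$\Big|\int gvp_0\Big|\le R^C\sqrt Z,\qquad\text{where }Z=\int v^2p_0.$$

It suffices to show $\sqrt Z\le R^C\tau$.

Let $q=\sqrt p$. We have $\int(p-p_0)\le\tau^2$, and (5) gives $\|q(\cdot-y)-q\|_2\le|y|\tau$. Hence

$$\|v\,q(\cdot-y)\|_2\le(1+|y|)B,\qquad\text{where }B=\sqrt Z+CR^2\tau.$$

Writing $p'=2qq'$ and $p=q^2$, Cauchy–Schwarz gives

$$\Big|\int v\,p'(\cdot-y)\Big|\le(1+|y|)B\tau,\qquad\int|v|\,p(\cdot-y)\le(1+|y|)B.$$

The function $\omega_0(y)=(1+|y|)^{-3}$ satisfies $\omega_0\le C\,\omega_0*\gamma$. So (10) yields

$$Z=\int v\,(\kappa_0*\mu)\le\Big|\int v\,(\omega*p')\Big|+R^C\tau\int|v|\,(\omega_0*p)\le R^C\tau B.$$

Thus $Z\le R^C\tau\sqrt Z+R^C\tau^2$, which gives $\sqrt Z\le R^C\tau$. ∎

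### D. Proof of Theorem V.1

For lattice noise of period $a\le2\pi/R$,

$$E[T\mid X]=\frac{\sum_{j=K-M}^{K-1}(T+ja)\gamma(T+ja)}{\sum_{j=K-M}^{K-1}\gamma(T+ja)}.$$

As $M\to\infty$, this converges to $e_a(T)$ in probability and stays bounded in $L^4$. Hence $L_T(X)\to\|e_a\|^2\le9R^2e^{-R^2}$ by (6). Every $a$-periodic function of $T$ is a function of $X$, so (3) follows.

For (4), let $f=\sum f_i(X_i)$ with $E[f^2]\le1$. Define $F_i$ and $\varepsilon_i$ as in Lemma VIII.2. Independence of the noises gives

$$E[f^2]=\Big\|\sum_iF_i\Big\|^2+\sum_iE[\varepsilon_i(T,N_i)^2].$$

The lemma therefore applies to every component, giving $F_i=P_i+H_i$ with $\|\sum P_i\|\le1+nR^C$. Consequently

$$|E[Tf]|\le(1+nR^C)\sqrt{\Lambda_{\rm per}(n,R)}+nR^C\tau.\qquad∎$$

### E. Lemma about barriers

Let $V(s)=s^2-1-\log s^2$ for $0\le s\le1$, and $V(s)=0$ for $s>1$. This function is nonnegative and nonincreasing. The Laplacian of $V(|z-k|/r)$ is $4r^{-2}\mathbf 1_{|z-k|<r}$ minus a mass $4\pi$ at $k$. Hence

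$$w(z)=c\sum_{k\ne0}V(|z-k|/r_k)\tag{11}$$

is a $c$-barrier whenever the tails of the series converge locally uniformly and $c\sum_kr_k^{-2}\mathbf 1_{|z-k|<r_k}\le1$.

**Lemma VIII.3.** *We have $6/\pi^2\le c_*\le8/9$. For every $0<c<c_*$, some $c$-barrier vanishes on a neighborhood of $0$.*

*Proof.* **Lower bound.** Take $r_k=|k|$ and $c=6/\pi^2$ in (11). On compact sets, the terms with large $|k|$ are $O(k^{-2})$. Discs with positive and negative $k$ lie in opposite half-planes, and $c\sum_{k\ge1}k^{-2}=1$. So $w$ is a $c$-barrier, and $w(0)=0$.

**Vanishing near the origin.** Choose $c_1\in(c,c_*)$ with $c_1\ge1/2$, and a $c_1$-barrier $w$ with $w(0)=0$. For $k\neq0$, the function $w+c_1\log|z-k|^2-|z-k|^2$ is superharmonic and is at least $-1$ on $|z-k|=1$. By the minimum principle,

$$w(z)+c_1\log|z-k|^2\ge-1\qquad(|z-k|\le1).\tag{12}$$

We now translate $w$ and move its poles back to the integers. Fix a smooth $0\le\zeta\le1$ that equals $1$ on $|z|\le1/8$ and $0$ on $|z|\ge1/4$. For $|b|\le\rho\le1/16$, put

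$$w_b(z)=w(z-b)+c_1\sum_{k\ne0}\zeta(z-k)\log\frac{|z-k-b|^2}{|z-k|^2}.$$

On $|z-k|\le1/4$, this is a convex combination of $w(z-b)$ and a quantity that is at least $-1+c_1\log16>0$ by (12). So $w_b\ge0$. Also $w_b(b)=0$ and

$$\Delta w_b\le4+Cc_1\rho-4\pi c_1\mathfrak m.$$

For small $\rho$, every $(c/c_1)w_b$ is therefore a $c$-barrier.

Their infimum, made lower semicontinuous, vanishes on $|z|<\rho$. To see that it is a $c$-barrier, fix any open disc and consider

$$|z|^2-(c/c_1)w_b-c\sum_k\log|z-k|^2,$$

with the sum over the nonzero integers in that disc. These functions are subharmonic. They are locally uniformly bounded above, by $w_b\ge0$ and the maximum principle. Hence their regularized supremum is subharmonic, as required.

**Upper bound.** Let $w$ be a $c$-barrier vanishing near $0$, and put $h(z)=(\operatorname{Re}(1/z)-3/8)_+$. This function is subharmonic away from $0$ and is supported on $|z-4/3|\le4/3$. The mean value property gives $\int h\,dA=2\pi/3$, while $\int h\,d\mathfrak m=5/8+1/8=3/4$. For sufficiently fine mollifications $h_s$,

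$$0\le\int w\,\Delta h_s\,dA\le4\int h_s\,dA-4\pi c\int h_s\,d\mathfrak m.$$

In the limit, $c\le8/9$. ∎

### F. Lemmas about sums of periodic functions

We use three classical results.

- **Bargmann transform [13].** The map $g\mapsto G(z)=e^{z^2/2}E[g(T)e^{izT}]$ is unitary from complex $L^2(\gamma)$ onto the entire functions with finite squared norm $\pi^{-1}\int|G|^2e^{-|z|^2}dA$. It sends the orthonormal Hermite polynomial $h_j$ to $(iz)^j/\sqrt{j!}$, and $|G(z)|\le\|g\|e^{|z|^2/2}$.
- **Hörmander's estimate [14].** If $A>0$, $\Phi-|z|^2/A$ is subharmonic on $\mathbb C$, and $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial u=f$ has a solution with $\int|u|^2e^{-\Phi}\le2A\int|f|^2e^{-\Phi}$.
- **Compactness [15, Thm. 4.1.9].** Suppose subharmonic functions $\Phi_j$ on $\mathbb C$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $\Phi$. Along it, $\limsup\sup_K\Phi_j\le\sup_K\Phi$ for every compact $K$.

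**Lemma VIII.4.** *Let $w$ be a $c$-barrier with $c\le1$. Suppose $w\le h$ on $|z|\le\rho$, where $h$ is a constant and $2/R\le\rho<1$. If $n+1\le cR^2$, then*

$$\Lambda_{\rm per}(n,R)\le R^Ce^{-(\rho^2-h)R^2}.$$

*Proof.* Fix periods $a_i=2\pi/R_i$ with $R_i\ge R$. Put $A=2(n+1)$ and

$$\Phi(z)=|z|^2-\frac{R^2}{n+1}\sum_{i=1}^nw(z/R_i)+\log\frac{|z|^2}{A+|z|^2}.$$

Then $\Phi\le|z|^2$ and

$$\Delta\Phi\ge4-\frac{4n}{n+1}-\frac4A=\frac4A.$$

In addition, $\Delta\Phi$ has mass at least $4\pi$ at every point $kR_i$ with $k\in\mathbb Z$. So $e^{-\Phi}$ is not integrable near any of these points.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $|z|\le\rho R-1/R$ and $0$ on $|z|\ge\rho R$, with $|\nabla\chi|\le2R$. On the annulus between these circles, $e^{-\Phi}\le R^Ce^{-(\rho^2-h)R^2}$. Hörmander's estimate gives $u$ with $\bar\partial u=iz\,\bar\partial\chi$ and

$$\int|u|^2e^{-|z|^2}\le\int|u|^2e^{-\Phi}\le R^Ce^{-(\rho^2-h)R^2}.$$

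Near each $kR_i$, the function $u$ is holomorphic, so integrability forces $u(kR_i)=0$. Thus $G=iz\chi-u$ is entire and vanishes at every $kR_i$.

Let $g$ be its inverse Bargmann transform. Then $E[g(T)e^{ikR_iT}]=0$ for all $i$ and $k$. Trigonometric polynomials are dense among the $a_i$-periodic functions in $L^2(\gamma)$, so $E[g(T)P(T)]=0$ for every sum $P$ with these periods. The transform of $t-g(t)$ is $iz(1-\chi)+u$. For $\|P\|\le1$ we conclude that

$$E[TP(T)]^2\le\|t-g\|^2\le R^Ce^{-(\rho^2-h)R^2}.\qquad∎$$

**Lemma VIII.5.** *(a) If $n-1\le R^2/4$, then*

$$\Lambda_{\rm per}(n,R)\ge\frac9{16}\,\frac{R^{2n}e^{-R^2}}{(n-1)!}.$$

*(b) If $c>c_*$ and $n\ge cR^2$, then $\Lambda_{\rm per}(n,R)\to1$ as $R\to\infty$.*

*Proof.* Let $\mathcal V$ be the closed span of $t^je^{ikRt}$ for $0\le j<n$ and integers $k\ne0$. Take frequencies $R_i=R+(i-1)s$ and let $s\downarrow0$. The $j$-th difference quotients of $\xi\mapsto e^{ik\xi t}$ at these frequencies converge in $L^2(\gamma)$ to $(ikt)^je^{ikRt}$. Thus every element of $\mathcal V$ is a limit of complex sums of $n$ periodic functions with admissible periods. Complexifying a real subspace does not change the projection of a real vector, so

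$$\Lambda_{\rm per}(n,R)\ge\|\operatorname{proj}_{\mathcal V}t\|^2.$$

(a) With $j=n-1$, the unit vector $h_j(t)e^{iRt}$ lies in $\mathcal V$. Differentiating $E[h_j(T)e^{i\xi T}]=(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$ gives

$$\big|E[Th_j(T)e^{iRT}]\big|^2=(R-j/R)^2R^{2j}e^{-R^2}/j!.$$

Since $R-j/R\ge3R/4$, the bound follows.

(b) Suppose that $g=t-\operatorname{proj}_{\mathcal V}t$ has $\|g\|^2\ge\eta>0$ along a sequence $R\to\infty$. The function $g$ is real, because $\mathcal V$ is closed under conjugation. Its transform $G$ vanishes to order at least $n$ at every $kR$ with $k\ne0$. Also $|G'(0)|=\|g\|^2\ge\eta$ and $\|g\|\le1$.

The subharmonic functions $\Phi_R(z)=R^{-2}\log|G(Rz)|^2$ therefore satisfy

$$\Phi_R\le|z|^2,\qquad\Delta\Phi_R\ge4\pi c\,\mathfrak m,\qquad\sup_{|z|\le1/R}\Phi_R\ge R^{-2}\log\eta^2,$$

the last by Cauchy's estimate. By compactness, a subsequence has a subharmonic limit $\Phi$ satisfying the first two inequalities. Its supremum on every closed disc about $0$ is nonnegative, so upper semicontinuity gives $\Phi(0)=0$. Then $|z|^2-\Phi$ is a $c$-barrier vanishing at $0$, which contradicts $c>c_*$. ∎

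### G. Proofs of Theorems VI.1 and VI.2 and Corollary VI.3

For small $\delta$, define large numbers $R_-$ and $R_+$ by

$$\delta=R_-^{-C_0}e^{-R_-^2}=10R_+^2e^{-R_+^2}.$$

Then $R_-^2\le\ell\le R_+^2$, and both squares equal $\ell+O(\log\ell)$.

*Proof of Theorem VI.1.* By (3) and Lemma VIII.5(a) at $R_+$,

$$\Lambda(n,\delta)\ge\frac9{160}\,\frac{\delta R_+^{2(n-1)}}{(n-1)!}\ge\frac1{18}\,\frac{\delta\ell^{n-1}}{(n-1)!}.$$

For the upper bound, put $R=R_-$ and $c=(n+1)/R^2$. The assumption on $n$ ensures $c\le1/4$. Use (11) with $r_k=\sqrt c$, so that the discs are disjoint, and take $\rho=1-c$. On $|z|\le\rho$, the barrier is at most $h=cV(\sqrt c)$. We have $\rho^2-h=1-c+c\log c$, so Lemma VIII.4 and Stirling's formula give

$$\Lambda_{\rm per}(n,R)\le R^Ce^{-R^2}\Big(\frac{eR^2}{n+1}\Big)^{n+1}\le\ell^C\,\frac{\delta\ell^{n-1}}{(n-1)!}.$$

Now apply (4). Its additive term is absorbed because $\ell^{n-1}/(n-1)!\ge1$. ∎

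*Proof of Theorem VI.2.* The bounds on $c_*$ are in Lemma VIII.3.

If $c<c_*$, choose $c'\in(c,c_*)$. The same lemma gives a $c'$-barrier vanishing on some disc $|z|\le\rho<1$. For small $\delta$ we have $n+1\le c'R_-^2$. Lemma VIII.4 with $h=0$, followed by (4), gives

$$\Lambda(n,\delta)\le\ell^Ce^{-\rho^2R_-^2}\le\delta^{\rho^2/2}.$$

If $c>c_*$, choose $c'\in(c_*,c)$. For small $\delta$ we have $n\ge c'R_+^2$. Apply Lemma VIII.5(b) and (3). ∎

*Proof of Corollary VI.3.* For each $c>c_*$, we have $\Lambda(n,e^{-n/c})\to1$, and lattice noises with trigonometric polynomial components achieve this limit. By a diagonal argument, the same holds for some sequence $c_n\downarrow c_*$.

Add a sufficiently small independent Gaussian to each noise. The densities become smooth and positive, and the individual powers do not increase. The error of the chosen trigonometric predictor changes arbitrarily little. This gives the first claim, with total credit $1-o(1)$.

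With $\ell=n/c_n$, we have $(1-\epsilon)n\le(1-\epsilon/2)c_*\ell$ for large $n$. By Theorem VI.2, every set of at most $(1-\epsilon)n$ features has restricted power $e^{-\Omega(n)}$. Summing (1) gives the second claim.

Finally, $\Lambda(n,e^{-n/c})\to0$ for every $0<c<c_*$, so the rate is optimal. ∎
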